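# WHEN CROSS-VALIDATION KEEPS PURE NOISE: DIMENSION THRESHOLDS FOR GAUSSIAN BANDWIDTH MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hall, Racine and Li (2004) proved that, with one bandwidth per covariate, cross-validation removes independent noise variables from a kernel estimator of a conditional density. They stated that the same happens with a full bandwidth matrix. We determine how far that extension goes. We use Gaussian kernels, and treat smooth, compactly supported models with nondegenerate bias, under mild constraints on the bandwidths and with no trimming of the noise variables. Suppose there are $p$ relevant covariates and one noise variable. If $p\le3$, cross-validation always removes the noise. For every $p\ge4$ there are models in which it keeps the noise with probability tending to one, and has asymptotically smaller integrated squared error than an oracle that deletes it. If $p\le7$, the limiting ratio of the two errors is at least $2^{-1/6}$. If $p\ge8$, it can be arbitrarily small. With sufficiently many noise variables, removal can fail for every $p\ge1$; for $p\le7$ the least possible ratio decays exponentially in their number, and no faster. The thresholds come from two inequalities, valid for all compactly supported distributions, between the variance and the average mean shift of a Gaussian smoother.

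**KEYWORDS.** Bandwidth matrix, conditional density, irrelevant variables, lower bound, mean shift, oracle property, skewness.

**SHORT TITLE.** Cross-validation and noise.

## 1. INTRODUCTION

A statistician who estimates the density of a response $Y$, given covariates $X$, seldom knows which covariates matter. Suppose $X=(U,Z)$, where $U$ is $p$-variate, and $Z$ is $k$-variate and independent of $(U,Y)$. Hall, Racine and Li (2004), abbreviated below to HRL, showed that least-squares cross-validation deals with $Z$ unaided. The bandwidths for $Z$ diverge, and to first order the estimator behaves like that of an oracle who deleted $Z$ beforehand.

Their theory assigns one bandwidth to each coordinate. Irrelevant directions need not be coordinate axes, and so one would like to cross-validate a whole bandwidth matrix. HRL state in their introduction, without proof, that cross-validation then finds and eliminates the linear transformations of $X$ that are independent of $Y$. The assertion is plausible, since smoothing over pure noise appears to add variance and do nothing else. We shall show that, for the Gaussian kernel, its truth depends on dimension.

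To see why, take $k=1$. The off-diagonal entries of the matrix displace the window for $U$ by a multiple of $z-Z_i$. If the bandwidth for $Z$ is infinite, the mean displacement at $z$ is proportional to $z-EZ$. This averages to zero, and can only increase integrated squared bias. If the bandwidth is finite and $Z$ is skew, the displacement generally has a nonzero average. The noise then lets a symmetric kernel imitate an off-centre one, which can cancel part of the bias.

For a large bandwidth, the saving in bias and the cost in variance are of the same order. The saving is worth more as $p$ increases. In the most favourable models for $(U,Y)$, it outweighs the cost when

$$(p+1)\,\gamma_3^2>4\,(\gamma_4+3),\tag{1.1}$$

where $\gamma_3$ and $\gamma_4$ are the skewness and kurtosis of $Z$. Pearson's inequality states that $\gamma_4\ge\gamma_3^2+1$, with equality for two-point laws. Hence (1.1) can hold precisely when $p\ge4$.

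That calculation concerns only large bandwidths. We prove that the threshold is global: for $p\le3$, no distribution of a single noise variable, at any bandwidth, repays its cost. We also find a second threshold. For each fixed $k$, the possible gain over the oracle is bounded when $p\le7$ and unbounded when $p\ge8$. Finally, enough noise variables defeat removal even when $p=1$. These statements refer to the regular models of section 3, with a criterion that does not trim $Z$. In every example the distribution is fixed as the sample size grows.

The estimator is defined in section 2, and its limiting error is derived in section 3. Section 4 states the results on cross-validation, section 5 gives the examples, and sections 6 and 7 contain the remaining proofs.

Hall, Li and Racine (2007) extended the coordinatewise theory to regression. The closest work on full matrices is that of Conn and Li (2019). For Gaussian kernel regression with a cross-validated positive semidefinite matrix, they proved an oracle inequality and a convergence rate governed by the number of indices. Moriyama (2026) obtained reduced-dimension rates for regression and conditional density estimators whose bandwidth matrices have diverging entries. Those rate results do not decide whether the selected matrix removes the noise, and they are consistent with ours: the effects found here change the leading constant and leave the rate intact.

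Altering bias by deliberately shifting a kernel is an established idea; see Mammen and Marron (1997). Noh et al. (2017) reduce bias through the choice of a local metric. The function $\psi_T$ below is, apart from sign, the mean shift of Fukunaga and Hostetler (1975). Our comparison of cross-validation with integrated squared error follows the moment-and-grid method of Stone (1984), Härdle and Marron (1985) and HRL.

## 2. METHODOLOGY FOR BANDWIDTH MATRICES

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y$ is scalar and $X=(U,Z)$ is as in section 1, with $p,k\ge1$. Write $x=(u,z)$. Let $m$ and $q$ be the densities of $U$ and $Z$, and $g(y|u)$ the conditional density of $Y$. Denote the $\mathrm N(0,h^2)$ density by $\phi_h$. For $\theta=(h,\Omega)$, with $\Omega$ positive semidefinite, put

$$W(x,x')=\exp\{-\tfrac12(x-x')^{\rm T}\Omega(x-x')\},\qquad 
\hat g(y|x)=\frac{\sum_iW(x,X_i)\,\phi_h(y-Y_i)}{\sum_iW(x,X_i)}.$$

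The bandwidth matrix is $\Omega^{-1}$, and singular values of $\Omega$ equal to zero represent infinite bandwidths.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dy)$. Given nonnegative weight functions $w$ and $\omega$, define $d\mu(x)=w(u)\,\omega(z)\,m(u)\,q(z)\,dx$ and $w_i=w(U_i)\,\omega(Z_i)$. The loss and the criterion are those of HRL:

$$\mathrm{ISE}(\theta)=\int\|\hat g(\cdot|x)-g(\cdot|u)\|^2\,d\mu(x),\qquad
\mathrm{CV}(\theta)=\frac1n\sum_iw_i\{\|\hat g_i\|^2-2\hat g_i(Y_i)\},$$

where $\hat g_i$ is $\hat g(\cdot|X_i)$ computed without the $i$th observation. We say that $Z$ is *untrimmed* if $\omega\equiv1$.

Put $\nu_j(x)=E\{W(x,X)^j\}$ and fix $0<\epsilon<1/(p+5)$. Let $\Theta_n$ be the set of $\theta$ such that

$$0<h\le n^{-\epsilon},\qquad 0\preceq\Omega\preceq nI,\qquad nh\,\nu_2(x)\ge n^\epsilon\quad\text{for all }x\in\operatorname{supp}\mu.\tag{2.1}$$

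These constraints play the role of HRL's (4.7). They exclude nearly empty windows, but do not prescribe which directions receive small bandwidths. The set $\Theta_n$ is compact, and we let $\hat\theta$ be any measurable minimiser of CV over it.

If the upper-left $p\times p$ block of $\Omega$ is invertible, completing the square gives unique matrices $H\succ0$, $A$ and $T\succeq0$ such that

$$\binom{u}{z}^{\!\rm T}\Omega\binom{u}{z}=(u+Az)^{\rm T}H^{-1}(u+Az)+z^{\rm T}Tz.\tag{2.2}$$

When $\Omega$ is invertible, $T^{-1}$ is the block of the bandwidth matrix that belongs to $Z$. The weights ignore $Z$ exactly when $A=0$ and $T=0$. We rescale by

$$\delta=n^{-1/(p+5)},\qquad h=\delta a,\qquad H=\delta^2G,\qquad A=\delta^2C,$$

and call $(a,G,C,T)$ the *coordinates* of $\theta$. For a square matrix, $|\cdot|$ denotes the determinant.

## 3. MEAN SQUARED ERROR PROPERTIES

### 3.1. Main results

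Put $\kappa=(4\pi)^{-1/2}$ and

$$\bar g(y|x)=\frac{E\{W(x,X)\phi_h(y-Y)\}}{\nu_1(x)},\qquad b_x=\bar g(\cdot|x)-g(\cdot|u),\qquad \sigma_x^2=\frac{\kappa\,\nu_2(x)}{nh\,\nu_1(x)^2}.$$

We study $M(\theta)=\int(\|b_x\|^2+\sigma_x^2)\,d\mu(x)$. Section 6 shows that ISE is asymptotic to $M$, uniformly on $\Theta_n$. Assume that:

> $m$ and $q$ are bounded and compactly supported; $w$ is continuous, compactly supported and not identically zero; $\omega$ is bounded, $E\omega(Z)=1$, and $q\omega$ is bounded away from zero on some ball; $g$ is bounded and vanishes for $y$ outside a fixed compact set; and, for $u$ in a neighbourhood of $\operatorname{supp}w$, $m(u)$ is positive and both $m(u)$ and $g(y|u)$ have two continuous derivatives in all their arguments. (3.1)

Write $\|f\|_w^2=\iint f(u,y)^2\,m(u)\,w(u)\,du\,dy$. With $\nabla$ acting on $u$, define

$$B(\alpha,G,c)=\tfrac12\alpha\,g_{yy}+\tfrac12\operatorname{tr}(G\nabla^2g)+(G\nabla\log m+c)^{\rm T}\nabla g.$$

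This is the leading bias of a kernel with variance $\alpha$ in $y$, and with second moment matrix $G$ and mean $c$ in $u$. We require that it cannot vanish, and that only local smoothing of $U$ is consistent:

> $\|B(\alpha,G,c)\|_w>0$ whenever $\alpha\ge0$, $G\succeq0$ and $c\in\mathbb R^p$ are not all zero; (3.2)

> along any sequence of values of $(h,\Omega)$ for which $h\to0$ and $\int\|b_x\|^2d\mu\to0$, the upper-left $p\times p$ block of $(I+\Omega)^{-1}$ tends to zero. (3.3)

These are matrix counterparts of HRL's (4.3) and (4.6), and they express the relevance of $U$. Note that (3.2) covers shifted kernels as well as centred ones. A model satisfying (3.1)–(3.3) will be called *regular*. All three conditions are verified for our examples in section 5.1.

The noise enters through the following quantities. Put $K_T(z)=\exp(-z^{\rm T}Tz/2)$ and

$$d_T(z)=EK_T(z-Z),\qquad \psi_T(z)=\frac{E\{(z-Z)K_T(z-Z)\}}{d_T(z)},$$

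$$R(T)=E\Big\{\omega(Z)\frac{d_{2T}(Z)}{d_T(Z)^2}\Big\},\qquad 1-r(T)=\min_{\lambda\in\mathbb R^k}E\big[\omega(Z)\{1-\lambda^{\rm T}\psi_T(Z)\}^2\big].$$

The factor $R$ is an average of HRL's kernel ratio. We have $R(0)=1$, and $R(T)>1$ for $T\ne0$ by the Cauchy–Schwarz inequality. The number $r(T)\in[0,1]$ measures how well the mean shift can imitate a constant. With $V=\kappa^{p+1}\int w$, define

$$\chi(a,G,C,T)=E\big\{\omega(Z)\,\|B(a^2,G,C\psi_T(Z))\|_w^2\big\}+\frac{V\,R(T)}{a\,|G|^{1/2}}$$

for $a>0$, $G\succ0$, $C\in\mathbb R^{p\times k}$ and $T\succeq0$.

**Theorem 3.1.** *In a regular model, $\chi$ has a minimum $\chi_*>0$, and its set $\mathcal K$ of minimisers is compact. Moreover, $\delta^{-4}\inf_{\Theta_n}M\to\chi_*$. If $\theta_n\in\Theta_n$ and $M(\theta_n)\sim\inf_{\Theta_n}M$, then the coordinates of $\theta_n$ are defined for large $n$, and their distance from $\mathcal K$ tends to zero.*

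The corresponding constant for the oracle is $\chi_0=\inf_{a,G}\chi(a,G,0,0)$. We call

$$\mathcal E=\chi_*/\chi_0\in(0,1]$$

the *error ratio* of the model.

Two identities help to evaluate it. Let $\Pi$ be the projection, for $\|\cdot\|_w$, onto the span of the components of $\nabla g$, and write $B_0=B(a^2,G,0)$. As $C$ varies, $(C\psi_T)^{\rm T}\nabla g$ ranges over the tensor product of that span with the span of the components of $\psi_T$. Projecting $B_0\otimes1$ onto this product gives

$$\min_C\chi(a,G,C,T)=\|B_0\|_w^2-r(T)\,\|\Pi B_0\|_w^2+\frac{V\,R(T)}{a|G|^{1/2}}.\tag{3.4}$$

Next, replacing $(a,G)$ by $(ta,t^2G)$, with $t^{p+5}=R/s$, shows that for $s,R>0$,

$$\inf_{a,G}\Big\{s\|B_0\|_w^2+\frac{VR}{a|G|^{1/2}}\Big\}=\big\{R\,s^{(p+1)/4}\big\}^{4/(p+5)}\chi_0.\tag{3.5}$$

This also holds when $s=0$. Since $\|\Pi B_0\|_w\le\|B_0\|_w$, it follows that

$$\chi(a,G,C,T)\ge\Gamma_p(T)^{4/(p+5)}\chi_0,\qquad\text{where}\quad\Gamma_p(T)=R(T)\{1-r(T)\}^{(p+1)/4}.\tag{3.6}$$

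### 3.2. Proof of Theorem 3.1

*Step (i): Gaussian reweighting.* Let a random vector $S$ have a bounded, compactly supported density that is bounded away from zero on a ball. Let $s$ lie in the concentric ball of half the radius. Given $\Xi\succeq0$, put $\Sigma=(I+\Xi)^{-1}$. Let $S'$ have the law of $S$ reweighted by $\exp\{-\frac12(s-S)^{\rm T}\Xi(s-S)\}$, and let $d$ be the normalising constant. Then, uniformly in $s$, $\Xi$ and matrices $\Lambda$,

$$d\asymp|\Sigma|^{1/2},\qquad E|\Lambda(S'-s)|^{2j}\asymp\{\operatorname{tr}(\Lambda\Sigma\Lambda^{\rm T})\}^j\quad(j=1,2).\tag{3.7}$$

Indeed, the support is bounded, so replacing $\Xi$ by $I+\Xi$ changes the weights by bounded factors. Since $\Sigma\preceq I$, the $\mathrm N(s,\Sigma)$ law gives the larger ball a probability bounded away from zero. This proves the first relation, and shows that the density of $\Sigma^{-1/2}(S'-s)$ is at most a constant multiple of the standard normal density. The upper bounds on moments follow. Every unit linear functional of that vector has a uniformly bounded density, and hence a second moment bounded away from zero. This gives the lower bounds.

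*Step (ii): Expansions.* Given $z$, let $Z'$ have the law of $Z$ reweighted by $K_T(z-Z)$. Put $\xi=A(z-Z')+H^{1/2}N$, where $N$ and $N_0$ denote standard normal variables of dimensions $p$ and 1, independent of each other and of $Z'$. By (2.2),

$$\nu_1(x)=(2\pi)^{p/2}|H|^{1/2}d_T(z)\,Em(u+\xi),$$

$$b_x(y)=\frac{E[m(u+\xi)\{g(y+hN_0|u+\xi)-g(y|u)\}]}{Em(u+\xi)}.$$

The formula for $\nu_2$ is obtained on replacing $(H,A,T)$ by $(H/2,A,2T)$.

Suppose that $\tau=h^2+E|\xi|^2\to0$ and $E|\xi|^4=O(\tau^2)$, for both parameter triples. The expression in square brackets is a bounded $L^2(dy)$-valued function of $v=(\xi,hN_0)$, with two continuous derivatives near zero. For any $\eta>0$, its second-order Taylor remainder is therefore at most $\eta|v|^2+\text{const.}(\eta)\,|v|^4$, for all $v$. Since $E\xi=A\psi_T(z)$, we obtain, uniformly in $u\in\operatorname{supp}w$,

$$b_x=\{1+o(1)\}\,B\big(h^2,E\xi\xi^{\rm T},A\psi_T(z)\big)+o(\tau),\qquad
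\sigma_x^2\sim\frac{\kappa^{p+1}\,d_{2T}(z)}{nh|H|^{1/2}\,m(u)\,d_T(z)^2}.\tag{3.8}$$

Suppose the coordinates lie in a compact subset of the domain of $\chi$. Then (3.8) holds uniformly in $z\in\operatorname{supp}q$, and $E\xi\xi^{\rm T}=\delta^2G+O(\delta^4)$. Also (2.1) holds for large $n$, because $nh\nu_2\asymp\delta^{-4}$ and $\Omega=O(\delta^{-2})$. Hence

$$\theta\in\Theta_n\ \text{ eventually, and }\ \delta^{-4}M\to\chi,\quad\text{uniformly on compact sets of coordinates.}\tag{3.9}$$

*Step (iii): Compactness.* Let $\mathcal B$ be the ball in (3.1) with its radius halved, and put

$$F(a,G,C,T)=a^4+(\operatorname{tr}G)^2+\int_{\mathcal B}|C\psi_T(z)|^2dz+\frac{|I+T|^{1/2}}{a|G|^{1/2}}.$$

A bound on $F$ bounds $a$, $G$, $a^{-1}$, $G^{-1}$ and $T$. It also bounds $C$, because $\int_{\mathcal B}\psi_T\psi_T^{\rm T}$ is continuous in $T$ and positive definite. To check definiteness, note that if $\lambda^{\rm T}\psi_T$ vanishes on $\mathcal B$ then, being analytic, it vanishes everywhere. As $\psi_T(z)-z$ is bounded, this forces $\lambda=0$. Thus $F$ has compact sublevel sets.

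By (3.2) and homogeneity,

$$\|B(\alpha,G,c)\|_w\ge\text{const.}\,(\alpha+\operatorname{tr}G+|c|).\tag{3.10}$$

By (3.7), $d_{2T}/d_T^2\asymp|I+T|^{1/2}$ on $\mathcal B$. Therefore $\chi\ge\text{const.}\,F$. Since $\chi$ is continuous and positive, the first assertion of the theorem follows.

Now let $\theta_n\in\Theta_n$ satisfy $M(\theta_n)=O(\delta^4)$. By (3.3) there are numbers $\eta_n\to0$ such that $|u|^2\le\eta_n\,x^{\rm T}(I+\Omega)x$ for all $x=(u,z)$. Taking $z=0$ shows that $H$ exists and tends to zero. Taking $u=-Az$ shows that $A(I+T)^{-1}A^{\rm T}\to0$. In view of (3.7), the hypotheses of step (ii) hold uniformly in $z\in\mathcal B$.

By (3.10), the remainder $o(\tau)$ in (3.8) is negligible relative to the main term. Integrating over $z\in\mathcal B$ gives $\delta^{-4}M(\theta_n)\ge\text{const.}\,F$ for large $n$. The coordinates of $\theta_n$ therefore stay in a compact set, and the remaining assertions follow from (3.9). ∎

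## 4. PROPERTIES OF THE CROSS-VALIDATED MATRIX

Our first result shows that cross-validation attains the minimum in Theorem 3.1, and that no other method of choosing from $\Theta_n$ does better.

**Theorem 4.1.** *In a regular model, the coordinates $(\hat a,\hat G,\hat C,\hat T)$ of $\hat\theta$ are defined with probability tending to one, and their distance from $\mathcal K$ tends to zero in probability. Furthermore, in probability,*

$$n^{4/(p+5)}\,\mathrm{ISE}(\hat\theta)\to\chi_*,\qquad n^{4/(p+5)}\inf_{\Theta_n}\mathrm{ISE}\to\chi_*.$$

*If $Z$ is deleted beforehand, both limits become $\chi_0$.*

Thus $\mathcal E$ is the limiting ratio of the error of cross-validation to that of the oracle, even when the oracle is given its best smoothing parameters.

We say that $Z$ is *removed* if $\hat T\to0$ and $\hat C\to0$ in probability. In that case $\mathcal E=1$. We say that $Z$ is *retained* if, for some $\eta>0$, the norms of $\hat T$ and $\hat C$ both exceed $\eta$ with probability tending to one. For $k=1$, retention means that the bandwidth for $Z$ stays bounded and that the leading bias depends on $z$.

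The largest gain available from a given noise distribution can be described exactly.

**Theorem 4.2.** *Fix $p$, and fix $q$ and $\omega$ as in (3.1). The infimum of $\mathcal E$, over all choices of $w$ and of the distribution of $(U,Y)$ that give a regular model, equals*

$$\inf_{T\succeq0}\Gamma_p(T)^{4/(p+5)}.$$

Let $\mathcal E(p,k)$ denote the infimum of $\mathcal E$ over all regular models with $p$ relevant variables and $k$ untrimmed noise variables. The following is our main result.

**Theorem 4.3.** *Consider regular models in which $Z$ is untrimmed. Whenever $\mathcal E<1$, $Z$ is retained. In addition:*

*(a) If $k=1$ and $p\le3$, then $Z$ is removed in every model.*

*(b) If $p\ge4$, then $\mathcal E(p,k)<1$ for every $k\ge1$.*

*(c) If $p\le7$, then $\mathcal E(p,k)\ge2^{-k/6}$ for every $k\ge1$.*

*(d) If $p\ge8$, then $\mathcal E(p,k)=0$ for every $k\ge1$.*

*(e) For all $p,k\ge1$, $\ \mathcal E(p,k)\le(4\times0.99^{\,k-1})^{4/(p+5)}$.*

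*(f) If $Z-EZ$ and $EZ-Z$ have the same distribution, then $Z$ is removed, whatever the values of $p$ and $k$.*

For a single noise variable the conclusions are as follows.

| Relevant variables | Is the noise always removed? | Infimum of the error ratio |
|---|---|---|
| $1\le p\le3$ | yes | $1$ |
| $4\le p\le7$ | no | in $[2^{-1/6},1)$ |
| $p\ge8$ | no | $0$ |

Parts (c) and (e) show that $-\log\mathcal E(p,k)\asymp k$ as $k\to\infty$, for each $p\le7$.

None of this conflicts with HRL's theorems on coordinatewise bandwidths. If $C$ is constrained to vanish, then $T$ enters $\chi$ only through $R(T)$, and $T=0$ is optimal.

Trimming $Z$ does not restore the oracle property. At a fixed argument, $\chi$ changes little when $E|\omega(Z)-1|$ is small, and $\chi_0$ does not depend on $\omega$. The gains in our examples therefore survive light trimming. Moreover, if $E\{\omega(Z)(Z-EZ)\}\ne0$ then $r(0)>0$. Theorem 4.2 then gives models with $\mathcal E<1$ even for $p=k=1$, so the restriction to untrimmed noise in (a) cannot be dropped.

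The results describe limits and extremal models, and do not assert that the gain is large in typical samples. We have not determined $\mathcal E(p,1)$ for $4\le p\le7$, or the least $k$ at which removal fails when $p\le3$. Our lower bounds use the Gaussian form of the kernel, and we make no claim about thresholds for other kernels.

## 5. EXAMPLES

### 5.1. A response whose bias can almost be cancelled by a shift

Let $m$ be supported in $[-1,1]^p$ and equal to a positive constant near $\operatorname{supp}w$. Let $g_0$ be the density proportional to $(1-y^2)_+^5$. It has four continuous derivatives, and $g_0''\ge0$ for $|y|\ge1/3$. Let $f_1,\dots,f_p$ be nonzero smooth functions that integrate to zero and have disjoint supports in $(0,1/3)$. For $u\in[-1,1]^p$ put

$$g(y|u)=g_0(y)+s(u)\,g_0''(y)+\eta^3\sum_{j=1}^pu_jf_j(y),\qquad s(u)=\eta(2+u_1)+\eta^2|u|^2.\tag{5.1}$$

For small $\eta>0$ this is a conditional density. We show that the model is regular for any $q$ and $\omega$ as in (3.1).

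On $\operatorname{supp}w$,

$$B(\alpha,G,c)=\tfrac12\alpha\,g_{yy}+(\eta^2\operatorname{tr}G+c^{\rm T}\nabla s)\,g_0''+\eta^3\sum_jc_jf_j.$$

Suppose this vanishes. On $-1<y<0$ the $f_j$ are zero, and $g_0''$ and $g_0''''$ are linearly independent polynomials. The coefficient of the latter is $\alpha s/2$. Hence $\alpha=0$, and then $\eta^2\operatorname{tr}G+c^{\rm T}\nabla s=0$. The remaining term gives $c=0$, and so $G=0$. This proves (3.2).

To check (3.3), let $E_x$ denote expectation under the law of $X$ reweighted by $W(x,X)$. As $h\to0$, uniformly in $x$ and $\Omega$,

$$b_x=\{E_xs(U)-s(u)\}\,g_0''+\eta^3\sum_j(E_xU_j-u_j)f_j+o(1)\quad\text{in }L^2(dy),$$

where here $U_j$ is the $j$th component of $U$. If $\int\|b_x\|^2d\mu\to0$ then, by linear independence, each coefficient tends to zero in $L^2(\mu)$. Since

$$\eta^2|U-u|^2=s(U)-s(u)-\nabla s(u)^{\rm T}(U-u),$$

so does $E_x|U-u|^2$. Apply (3.7) with $S=X$, $\Xi=\Omega$ and $\Lambda$ the projection onto the first $p$ coordinates. This gives (3.3).

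Finally, uniformly in $a$ and $G$,

$$B_0=(\tfrac12a^2+\eta^2\operatorname{tr}G)\{g_0''+O(\eta)\},\qquad \partial g/\partial u_1=\eta\{g_0''+O(\eta)\}.$$

Therefore, with a constant that does not depend on $a$, $G$ or $\eta$,

$$\|B_0-\Pi B_0\|_w\le\text{const.}\,\eta\,\|B_0\|_w.\tag{5.2}$$

In the rest of this section $\omega\equiv1$, and we construct discrete noise distributions for which $\Gamma_p(T)$ is small. Each can be convolved with a smooth density supported in a small ball. For fixed $T$ and $\lambda$, this changes $R(T)$ and $E\{1-\lambda^{\rm T}\psi_T(Z)\}^2$ by arbitrarily little. Every upper bound below is therefore approached by noise with a smooth density satisfying (3.1).

### 5.2. One skew variable

Let $k=1$, centre $Z$, and put $\mu_j=EZ^j$ and $T=2t$. As $t\downarrow0$, uniformly on the support of $Z$,

$$\psi_T(z)=z+t(\mu_3-2\mu_2z)+O(t^2),\qquad \frac{d_{2T}(z)}{d_T(z)^2}=1+t^2\operatorname{var}\{(z-Z)^2\}+O(t^3).$$

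Hence $r=t^2\mu_3^2/\mu_2+O(t^3)$ and $R=1+t^2(\mu_4+3\mu_2^2)+O(t^3)$. It follows that

$$\Gamma_p(2t)=1+t^2\mu_2^2\{\gamma_4+3-\tfrac14(p+1)\gamma_3^2\}+O(t^3),$$

which is less than 1 for small $t$ if (1.1) holds. A Bernoulli variable with success probability $1/20$ has $\gamma_3^2=324/19>16$ and $\gamma_4=\gamma_3^2+1$. It satisfies (1.1) for every $p\ge4$.

### 5.3. A chain of distant clusters

Let $k=1$, $T=2$, $N\ge2$ and $\eta=N^{-1/2}$. Place masses $\pi_0=\eta$ and $\pi_1=\dots=\pi_N=(1-\eta)/N$ at points $z_0<\dots<z_N$. For small $t>0$, choose the gaps $\ell_j=z_j-z_{j-1}\ge2$ so that

$$F_j\equiv\pi_{j-1}\pi_j\,\ell_je^{-\ell_j^2}=t\sum_{i=j}^N\pi_i^2\qquad(1\le j\le N).$$

Set $F_0=F_{N+1}=0$. As $t\downarrow0$ the gaps diverge, so $d_T(z_j)\to\pi_j$ and $R\to N+1$. The function $\ell e^{-\ell^2}$ is submultiplicative on $[2,\infty)$, so pairs of points that are not neighbours contribute $O(t^2)$ to the mean shift. Thus

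$$\pi_j\,d_T(z_j)\,\psi_T(z_j)=F_j-F_{j+1}+O(t^2).$$

Consequently $\psi_T(z_j)/t\to1$ for $j\ge1$, while $\psi_T(z_0)/t\to-(1-\eta)^2$. Taking $\lambda=1/t$ gives $\limsup(1-r)\le4\eta$, and so

$$\limsup_{t\downarrow0}\Gamma_p(2)\le(N+1)\,(4N^{-1/2})^{(p+1)/4}.\tag{5.3}$$

When $p\ge8$, the right-hand side tends to zero as $N\to\infty$.

### 5.4. A cube and a distant point

Let $k\ge2$, $T=2I$ and $\eta=(8/9)^{(k-1)/2}$, and define $\ell_0>0$ by $e^{-\ell_0^2}=7/9$. With probability $1-\eta$, let $Z$ be uniform on the vertices $\{0\}\times\{\pm\ell_0/2\}^{k-1}$. With probability $\eta$, let $Z=(\ell,0,\dots,0)$.

As $\ell\to\infty$, $d_T$ tends to $(1-\eta)\eta^2$ on the cube and to $\eta$ at the distant point. The corresponding limits of $d_{2T}$ are $(1-\eta)(65/81)^{k-1}$ and $\eta$. Hence $R\to(65/64)^{k-1}+1$.

By symmetry, the first component of $\psi_T$ takes a single nonzero value $\psi'$ on the cube. Let $\psi''$ be its value at the distant point. Since $(z-z')K_T(z-z')$ is antisymmetric, every distribution satisfies

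$$E\{d_T(Z)\,\psi_T(Z)\}=0.\tag{5.4}$$

Therefore $\psi''/\psi'\to-(1-\eta)^2$, and again $\limsup(1-r)\le4\eta$. As $(p+1)/4\ge1/2$,

$$\limsup_{\ell\to\infty}\Gamma_p(2I)\le4\big\{\tfrac{65}{64}\,(\tfrac89)^{1/4}\big\}^{k-1}<4\times0.99^{\,k-1}.\tag{5.5}$$

## 6. PROOF OF THEOREM 4.1

Write $\zeta\prec t$ if, for all $\eta,D>0$, we have $P(|\zeta|>n^\eta t)=O(n^{-D})$ uniformly in $\theta\in\Theta_n$ and $x\in\operatorname{supp}\mu$.

Besides Bernstein's inequality, we use the following result of Giné, Latała and Zinn (2000, Proposition 2.4 and section 2.5). Let $S_1,\dots,S_n$ be independent. For $i\ne j$, let $f_{ij}(S_i,S_j)$ be bounded and have zero conditional mean given either argument. Then for each $s>2$,

$$\Big(E\Big|\sum_{i\ne j}f_{ij}\Big|^s\Big)^{1/s}\le\text{const.}(s)\,(D_1+D_2+D_3),\tag{6.1}$$

where

$$D_1=\max_{i\ne j}\sup|f_{ij}|,\qquad D_2^2=\max_i\sup_v\sum_{j\ne i}E\{f_{ij}(v,S_j)^2+f_{ji}(S_j,v)^2\},\qquad D_3^2=\sum_{i\ne j}Ef_{ij}^2.$$

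Put $M_x=\|b_x\|^2+\sigma_x^2$. Since $\nu_1^2\le\nu_2\le\nu_1$, (2.1) gives

$$n\nu_1\ge n\nu_2\ge n^{2\epsilon},\qquad \kappa n^{\epsilon-1}\le\kappa/(nh)\le M_x\le\text{const.}\tag{6.2}$$

*Step (i): The error at a fixed point.* Let $W_i=W(x,X_i)$, $L_i=\phi_h(\cdot-Y_i)$ and $\hat\nu_j=n^{-1}\sum_iW_i^j$. Bernstein's inequality gives $\hat\nu_j/\nu_j-1\prec n^{-\epsilon}$ for $j=1,2$. We have

$$\hat g-\bar g=\frac{\nu_1}{\hat\nu_1}\sum_i\xi_i,\qquad \xi_i=\frac{W_i(L_i-\bar g)}{n\nu_1},$$

where the $\xi_i$ are independent, centred elements of $L^2(dy)$.

Because $g$ is bounded, $\|L_i-\bar g\|^2=\kappa/h+O(1)$, and $E(\langle L_i,f\rangle^2|X_i)\le\text{const.}\,\|f\|^2$ for every $f\in L^2(dy)$. Therefore

$$\sum_i\|\xi_i\|^2=\sigma_x^2\,\frac{\hat\nu_2}{\nu_2}\{1+O(h)\},\qquad \|\xi_i\|\le\text{const.}\,n^{-\epsilon}\sigma_x,\qquad nE\langle\xi_1,f\rangle^2\le\text{const.}\,h\sigma_x^2\|f\|^2.$$

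Bernstein's inequality now yields $\sum_i\langle\xi_i,b_x\rangle\prec n^{-\epsilon/2}\sigma_x\|b_x\|$. For $f_{ij}=\langle\xi_i,\xi_j\rangle$, each of $D_1,D_2,D_3$ is $O(n^{-\epsilon/2}\sigma_x^2)$. Applying (6.1) and expanding the square, we obtain

$$\|\hat g(\cdot|x)-g(\cdot|u)\|^2-M_x\prec n^{-\epsilon/2}M_x.\tag{6.3}$$

The same holds for a sample of size $n-1$.

*Step (ii): Integration and averaging.* The left-hand side of (6.3), divided by $M_x$, is bounded by a constant multiple of $n$. Each of its $L^s$ norms is therefore $O(n^{\eta-\epsilon/2})$, for every $\eta>0$. The inequalities of Minkowski and Markov give

$$\mathrm{ISE}-M\prec n^{-\epsilon/2}M.\tag{6.4}$$

Put $g_i=g(\cdot|U_i)$ and $\mathrm{ASE}=n^{-1}\sum_iw_i\|\hat g_i-g_i\|^2$. By Bernstein's inequality and (6.2),

$$n^{-1}\sum_iw_iM_{X_i}-M\prec(M/n)^{1/2}+n^{-1}=O(n^{-\epsilon/2}M).$$

Apply (6.3) conditionally on each $X_i$, and take a union bound over $i$. This shows that

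$$\mathrm{ASE}-M\prec n^{-\epsilon/2}M.\tag{6.5}$$

Let $\mathcal X=(X_1,\dots,X_n)$. Since $\mathrm{ASE}/M=O(n)$, (6.5) implies that each moment of $\mathrm{ASE}/M$ is bounded. Jensen's inequality then gives $E(\mathrm{ASE}|\mathcal X)\prec M$.

*Step (iii): The cross term.* Define $e_i(f)=f(Y_i)-\langle f,g_i\rangle$ and $Q=n^{-1}\sum_iw_i\{\|g_i\|^2-2g_i(Y_i)\}$. Then $Q$ does not depend on $\theta$, and

$$\mathrm{CV}-Q=\mathrm{ASE}-\frac2n\sum_iw_i\,e_i(\hat g_i-g_i).$$

Write $\hat g_i=\sum_{j\ne i}a_{ij}L_j$, where the $a_{ij}$ are the normalised weights. Put $\bar L_j=E(L_j|X_j)$ and $\beta_i=\sum_{j\ne i}a_{ij}\bar L_j-g_i$. The last sum in the display equals

$$\sum_iw_i\,e_i(\beta_i)+\sum_{i\ne j}w_ia_{ij}\,e_i(L_j-\bar L_j).\tag{6.6}$$

The conditional bias–variance decomposition shows that, for large $n$,

$$N_*\equiv\sum_iw_i\Big(\|\beta_i\|^2+h^{-1}\sum_{j\ne i}a_{ij}^2\Big)\le\text{const.}\,n\,E(\mathrm{ASE}|\mathcal X)\prec nM.$$

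Condition on $\mathcal X$. The first series in (6.6) has independent, centred, uniformly bounded terms, with total variance $O(N_*)$. The terms of the second series are centred in each argument, and have the form $w_ia_{ij}\{\phi_h(Y_i-Y_j)+O(1)\}$. Their second moments given either argument are $O(w_ia_{ij}^2/h)$, so $D_2^2+D_3^2=O(N_*)$. Also $D_1\prec1$, by (2.1) and the concentration of $\hat\nu_1$.

By Bernstein's inequality and (6.1), the quantity (6.6) is $\prec(nM)^{1/2}+1$. Together with (6.2) and (6.5), this gives

$$\mathrm{CV}-Q-M\prec n^{-\epsilon/2}M.\tag{6.7}$$

*Step (iv): Uniformity.* As $X$ is bounded, $\log W$ and $\log\nu_j$ are uniformly Lipschitz in $\Omega$. On $\Theta_n$ we have $h\ge n^{-1}$ and $\sigma_x^2\le1$. Hence CV, ISE and $M$ are Lipschitz on $\Theta_n$, with nonrandom constants that are polynomial in $n$. For each $D>0$, the set $\Theta_n$ contains an $n^{-D}$-net of polynomial size. Apply (6.4) and (6.7) on such a net, with $D$ large, and recall that $M\ge\text{const.}/n$. We conclude that

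$$\sup_{\Theta_n}\Big\{\Big|\frac{\mathrm{ISE}}M-1\Big|+\Big|\frac{\mathrm{CV}-Q}M-1\Big|\Big\}\to0$$

in probability. Thus $M(\hat\theta)/\inf_{\Theta_n}M\to1$ in probability, and Theorem 3.1 gives the stated conclusions. The assertion about the oracle follows from the same arguments with $Z$, $C$ and $T$ omitted. ∎

## 7. PROOFS OF THEOREMS 4.2 AND 4.3

*Step (i): Proof of Theorem 4.2.* The lower bound is (3.6). For the model (5.1), results (3.4), (3.5) and (5.2) show that for every $T$,

$$\mathcal E\le\big[R(T)\{1-r(T)+O(\eta^2)\}^{(p+1)/4}\big]^{4/(p+5)}.$$

Letting $\eta\downarrow0$ proves the theorem. ∎

From now on $\omega\equiv1$. The lower bounds in Theorem 4.3 rest on two inequalities, which hold for every compactly supported distribution of $Z$:

$$R(T)\{1-r(T)\}^2\ge2^{-k/2}\qquad\text{for all }k\text{ and all }T\succeq0;\tag{7.1}$$

$$R(T)\{1-r(T)\}>1\qquad\text{if }k=1,\ T>0\text{ and }Z\text{ is not constant.}\tag{7.2}$$

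*Step (ii): A bound for $r$.* Let $Z_1,Z_2,Z_3$ be independent copies of $Z$, and put

$$K_{ij}=K_T(Z_i-Z_j),\qquad d_i=d_T(Z_i),\qquad s=EK_{12},\qquad \pi_i=d_i/s,\qquad v=\operatorname{var}\pi_1.$$

By (5.4), $E[\pi_1\{1-\lambda^{\rm T}\psi_T(Z_1)\}]=1$ for every $\lambda$. The Cauchy–Schwarz inequality gives

$$1-r\ge(1+v)^{-1}.\tag{7.3}$$

It remains to compare $R=E(K_{12}^2/d_1^2)$ with $1+v$. Replacing $Z$ by $(T/2)^{1/2}Z$, we may take the kernel to be $K(z)=e^{-|z|^2}$. We write $d$ for $d_T$.

As $K$ is positive definite, there are unit vectors $\varphi_z$ in a Hilbert space with $\langle\varphi_z,\varphi_{z'}\rangle=K(z-z')$. In this section inner products refer to that space. Then $e=s^{-1/2}E\varphi_Z$ is a unit vector, and $d(z)=s^{1/2}\langle\varphi_z,e\rangle$.

*Step (iii): Derivation of (7.1).* Since $d\le s^{1/2}$, we have $1+v=Ed_1^2/s^2\le s^{-1/2}$. Put

$$R'=E\{K_{12}^2/(d_1d_2)\}\le R.$$

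The Fourier transform of $K^2-2^{-k/2}K$ is $(\pi/2)^{k/2}(e^{-|t|^2/8}-e^{-|t|^2/4})\ge0$, so that function is positive definite. Hence

$$R'\ge2^{-k/2}E\Big(\frac{K_{12}}{d_1d_2}\Big)=2^{-k/2}\Big\|E\frac{\varphi_Z}{d(Z)}\Big\|^2\ge2^{-k/2}\Big\langle E\frac{\varphi_Z}{d(Z)},e\Big\rangle^2=\frac{2^{-k/2}}s.$$

Therefore

$$R\ge2^{-k/2}(1+v)^2,\tag{7.4}$$

and (7.1) follows from (7.3).

*Step (iv): Reduction of (7.2).* Let $k=1$. By (7.3) it suffices to prove that $R>1+v$. This holds if $v=0$, since $Z$ is not constant. It follows from (7.4) if $1+v>\sqrt2$. We may therefore assume that

$$0<\rho\equiv v/(1+v)\le1-2^{-1/2}<0.3.$$

Let $P_{12}=K_{12}/d_1$, so that $E(P_{12}|Z_1)=1$. Write

$$P_{12}=1+f(Z_2)+Q_{12},\qquad f(Z_2)=E(P_{12}|Z_2)-1.$$

Then $Ef(Z_2)=0$, and $Q_{12}$ has zero conditional mean given either variable. With $\Delta^2=EQ_{12}^2$, orthogonality gives

$$R=1+Ef^2+\Delta^2,\qquad R'=E(P_{12}P_{21})=1+E(Q_{12}Q_{21})\le1+\Delta^2.\tag{7.5}$$

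Since $E(\pi_1P_{12}|Z_2)=\pi_2$, we have

$$\pi_2-1=f(Z_2)+E\{(\pi_1-1)Q_{12}|Z_2\}.$$

Taking $L^2$ norms shows that $(Ef^2)^{1/2}\ge v^{1/2}(1-\Delta)$. If $\Delta>1$, then $R>2>1+v$. If $\Delta\le1$, then

$$R-1-v\ge v(1-\Delta)^2+\Delta^2-v=(1+v)\,\Delta\,(\Delta-2\rho).$$

It is therefore enough to show that $\Delta>2\rho$. We do so by relating both $\rho$ and $\Delta$ to

$$\beta=(EK_{12}^{1/2})^{1/2}.$$

*Step (v): An upper bound for $\beta$.* For $0\le t\le1$ we have $(1-t^2)^2\le\frac{32}{27}(1-t)$. Projecting $K_{12}$ onto functions of $Z_1$ and of $Z_2$ gives $\operatorname{var}K_{12}\ge2\operatorname{var}d_1=2vs^2$. Hence

$$\tfrac{32}{27}(1-\beta^2)\ge E(1-K_{12})^2\ge(1-s)^2+2vs^2\ge\frac{2v}{1+2v}=\frac{2\rho}{1+\rho},$$

where the third inequality comes from minimising over $s$. That is,

$$\beta^2\le\frac{1-11\rho/16}{1+\rho}.\tag{7.6}$$

*Step (vi): A lower bound for $\Delta$.* Let $N$ be normal with mean 0 and variance $1/4$, independent of $Z$. Define the self-adjoint operators

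$$S=E\{\varphi_Z\otimes\varphi_Z/d(Z)\},\qquad J=\sqrt2\,E(\varphi_{Z+N}\otimes\varphi_{Z+N}).$$

Then $Se=e$ and $\|S\|_{\rm HS}^2=R'$, where HS indicates the Hilbert–Schmidt norm. By (7.5),

$$\|S-e\otimes e\|_{\rm HS}^2=R'-1\le\Delta^2.$$

For a centred normal variable $N'$ with variance $\tau$,

$$Ee^{-2(z-N')^2}=(1+4\tau)^{-1/2}e^{-2z^2/(1+4\tau)}.$$

Using this with $\tau=1/4$ and with $\tau=1/2$, we find that

$$\langle\varphi_z,J\varphi_{z'}\rangle=K(z-z')^{1/2}\,d\Big(\frac{z+z'}2\Big),\qquad \|J\|_{\rm HS}^2=\frac2{\sqrt3}\,EK_{12}^{2/3}\le1.16\,\beta^2.$$

In particular, $\operatorname{tr}(JS)=E\{\langle\varphi_Z,J\varphi_Z\rangle/d(Z)\}=1$.

Put $\alpha=\langle e,Je\rangle\ge0$. The parallelogram identity, followed by two applications of the Cauchy–Schwarz inequality, gives

$$s\alpha=E\big(K_{12}^{1/4}K_{13}^{1/2}K_{23}^{1/2}\big)\le E\big\{K_{12}^{1/4}(d_1d_2)^{1/2}\big\}\le\beta s.$$

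Thus $\alpha\le\beta$. Since $\|J-\alpha\,e\otimes e\|_{\rm HS}^2=\|J\|_{\rm HS}^2-\alpha^2$, we also have

$$1-\alpha=\operatorname{tr}\{(J-\alpha\,e\otimes e)(S-e\otimes e)\}\le\Delta\,(1.16\,\beta^2-\alpha^2)^{1/2}.$$

Suppose, for a contradiction, that $\Delta\le2\rho$. With $t=\alpha/\beta\in[0,1]$, the last display implies

$$1\le\beta\,\{t+2\rho(1.16-t^2)^{1/2}\}.\tag{7.7}$$

If $\rho\le0.2$, the expression in braces is nondecreasing on $[0,1]$, and so is at most $1+0.8\rho$. Then (7.6) and (7.7) give

$$1+\rho\le(1-\tfrac{11}{16}\rho)(1+0.8\rho)^2=1+0.9125\rho-0.46\rho^2-0.44\rho^3,$$

which is false for $\rho>0$.

If $0.2\le\rho\le0.3$, the square of the expression in braces is at most $1.16(1+4\rho^2)$, by the Cauchy–Schwarz inequality. Then

$$1+\rho\le1.16\,(1+4\rho^2)(1-\tfrac{11}{16}\rho).$$

The right-hand side is convex on $[0.2,0.3]$. It is less than $1.17$ at $\rho=0.2$ and less than $1.26$ at $\rho=0.3$, so this inequality is false as well. Therefore $\Delta>2\rho$, and (7.2) is proved.

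*Step (vii): Completion of the proof of Theorem 4.3.* Since $\psi_0(z)=z-EZ$ has mean zero,

$$\chi(a,G,C,0)=\chi(a,G,0,0)+E\|B(0,0,C(Z-EZ))\|_w^2.\tag{7.8}$$

By (3.2), the last term is positive unless $C=0$. Thus $\chi\ge\chi_0$ when $T=0$. Also $\chi\ge\chi_0$ when $C=0$, because $R\ge1$. If $\mathcal E<1$, then neither $T$ nor $C$ vanishes anywhere on the compact set $\mathcal K$, and Theorem 4.1 shows that $Z$ is retained.

In case (a), (7.2) gives $\Gamma_p(T)\ge R(1-r)>1$ for $T\ne0$. In case (f), symmetry gives $E\psi_T(Z)=0$, so $r=0$ and again $\Gamma_p(T)>1$ for $T\ne0$. In both cases (3.6) and (7.8) show that $T=0$ and $C=0$ throughout $\mathcal K$. By Theorem 4.1, $Z$ is removed.

For (c), let $p\le7$. By (7.1) and the fact that $R\ge1$,

$$\Gamma_p\ge\{R(1-r)^2\}^{(p+1)/8}\ge2^{-k(p+1)/16}.$$

Hence (3.6) gives $\mathcal E\ge2^{-k(p+1)/(4p+20)}\ge2^{-k/6}$.

For $k=1$, parts (b) and (d) follow from Theorem 4.2 together with section 5.2 and (5.3), respectively. For larger $k$, append independent noise coordinates and let $T$ vanish on them. This leaves $R$ unchanged and cannot decrease $r$. Part (e) is trivial for $k=1$, and otherwise follows from Theorem 4.2 and (5.5). ∎
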